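# A Conservation Law for PhaseMax in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseMax recovers a signal in $\mathbb C^n$ from the magnitudes of $m$ linear measurements by a convex program in the original unknowns, guided by an initial estimate at an angle $\theta$ from the signal. With Gaussian measurements it needs $m\approx 4n/\cos^2\theta$. We ask how much a better measurement matrix could save. Let $p_A(\theta)$ be the fraction of pairs of a signal and an estimate at angle $\theta$ on which PhaseMax succeeds with the matrix $A$. We prove that
$$\int_0^{\pi/2}p_A(\theta)\,d(\tan^{2n-2}\theta)=\binom{m-n}{n-1}\Big/\binom{2n-2}{n-1}$$
for every full spark matrix with $m\ge 2n-1$ rows, in every dimension, and that no matrix exceeds this value. Consequently every design, deterministic or random, needs $m/n\ge 4/(e\cos^2\theta)$ in the large system limit. The Gaussian ensemble is therefore optimal up to a factor $e$ at every angle, and the factor is $2$ among ensembles with iid rows. Recovering all signals from all estimates within angle $\theta$ requires $2(n-1)/(1-\sin\theta)$ measurements, and we give a design that attains this bound up to an absolute constant.

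## I. Introduction

Detectors in optics and crystallography record the intensity of a wave and lose its phase. Reconstructing a signal from such data is the problem of *phase retrieval*. Semidefinite relaxations such as PhaseLift [1] solve it with guarantees, at the cost of replacing $n$ unknowns by $n^2$.

*PhaseMax*, due to Bahmani and Romberg [2] and Goldstein and Studer [3], avoids this cost. It treats the measured magnitudes as upper bounds and maximizes the correlation with an initial estimate. Given a good estimate, $O(n)$ Gaussian measurements suffice [2]–[4]. Dhifallah, Thrampoulidis and Lu [5] found the exact oversampling ratio for real signals. It grows like $1/\cos\theta$ as the angle $\theta$ between estimate and signal approaches $\pi/2$. Salehi, Abbasi and Hassibi [6] found the ratio for complex signals,
$$\delta_{\rm rec}=\frac{4}{\cos^2\theta}.\tag{1}$$

Formula (1) does not say whether the steep price of a weak estimate is due to PhaseMax or to the Gaussian ensemble. Practical measurements are not Gaussian, and they can often be designed. To our knowledge, the only earlier lower bounds that hold for every matrix come from identifiability: $2n$ measurements are needed to determine almost all signals [7], and $4n-O(\log n)$ to determine all signals [8]. Neither bound depends on $\theta$.

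Here we analyze PhaseMax for an arbitrary matrix. In a suitable measure, the set of signals and estimates on which it succeeds has exactly the same size for all full spark matrices with a given number of rows. A design can move this set but cannot enlarge it. This determines the sample complexity of PhaseMax over all designs up to the factor $e$. For uniform recovery it determines the sample complexity up to an absolute constant.

The identity is distribution-free, like the theorems of Wendel [9] and Cover [10]. Those theorems count real sign patterns, whereas complex phases form a continuum. We use the phases as coordinates on the set of signals, an idea from the computation by Nisse and Passare [11] of the volume of the coamoeba of a linear space. Their theorem essentially gives the case $m=2n-1$. The new observation is that, in these coordinates, a facet of the polytope of successful estimates has a weight that does not depend on the point from which it is viewed. A double count, in the spirit of Efron's identity [12], then gives a recursion in $m$.

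Section II sets up the problem. Section III states and discusses the results, and Section IV proves them.

## II. Problem Setup

### A. Notations

The imaginary unit is $j$, and $(\cdot)^*$ is the conjugate transpose. Throughout, $n\ge2$ and
$$k:=n-1,\qquad d:=2k.$$
For a unit vector $x\in\mathbb C^n$, we regard $x^\perp=\{v:x^*v=0\}$ as a real Euclidean space of dimension $d$, with inner product $\operatorname{Re}u^*v$. Its unit ball is $\mathcal B$. We write $\operatorname{vol}$ for Lebesgue measure divided by $\pi^k/k!$, so that $\operatorname{vol}\mathcal B=1$. A matrix with $n$ columns is *full spark* if any $n$ of its rows are linearly independent. We put
$$R_m:=\binom{m-k-1}{k}\Big/\binom{2k}{k}\quad(m>d),\qquad R_m:=0\quad(m\le d).$$

### B. Setup

Let $A\in\mathbb C^{m\times n}$ have nonzero rows $a_i^*$, and let $b_i=|a_i^*x_0|$. PhaseMax is the program
$$\max_{x\in\mathbb C^n}\ \operatorname{Re}\,x_{\rm init}^*x\quad\text{subject to}\quad|a_i^*x|\le b_i,\quad 1\le i\le m.\tag{2}$$
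After rescaling and aligning the global phase, we may write
$$x_{\rm init}=x_0+\tan\theta\,u,\qquad\|x_0\|=\|u\|=1,\quad u\in x_0^\perp .$$
We assume $0<\theta<\pi/2$.

Let $x_0$ be uniform on the unit sphere, and let $u$ be uniform on the unit sphere of $x_0^\perp$. For a fixed matrix $A$, define
$$p_A(\theta):=\mathbb P\{x_0\text{ is a maximizer of (2)}\}.$$
Requiring the maximizer to be unique gives the same number (Section IV-A). To cover the approximate notion of recovery used in [6], let $p_A(\theta,\epsilon)$ be the probability that some maximizer $\hat x$ satisfies $\min_\phi\|e^{j\phi}\hat x-x_0\|\le\epsilon$.

As in [6], a random matrix is taken to be independent of the signal and the estimate. An upper bound on $\mathbb E\,p_A(\theta)$ then also bounds the success probability for at least one fixed pair at angle $\theta$. For Gaussian matrices all such pairs are equivalent.

## III. Main Result

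**Theorem III.1 (Conservation law).** *For every full spark matrix $A\in\mathbb C^{m\times n}$,*
$$\int_0^{\pi/2}p_A(\theta)\,d(\tan^{2n-2}\theta)=R_m.\tag{3}$$
*For every other matrix, the left side is at most $R_m$.*

The identity yields a converse for all designs.

**Theorem III.2 (Arbitrary measurements).**

*(a) For every $A\in\mathbb C^{m\times n}$ and every $\theta$,*
$$p_A(\theta)\le\left(\frac{e\,(m+1)\cos^2\theta}{4(n-1)}\right)^{n-1}.$$

*(b) If $\theta$ is fixed and $\delta<\max\{2,\ 4/(e\cos^2\theta)\}$, then*
$$\lim_{\epsilon\to0}\ \limsup_{n\to\infty}\ \sup_{A:\ m\le\delta n}p_A(\theta,\epsilon)=0 .$$

*(c) If $x_{\rm init}$ is uniform on the sphere and independent of $x_0$, then for every $A$ the probability of recovering $x_0$ up to a global phase is at most $\exp\!\big(-4(n-1)^2/(em)\big)$.*

Let $\delta^\star(\theta)$ be the infimum of the oversampling ratios at which some sequence of ensembles has $\mathbb E\,p_A(\theta,\epsilon)\to1$ for every $\epsilon>0$. Part (b) and (1) give
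$$\frac{4}{e\cos^2\theta}\le\delta^\star(\theta)\le\frac{4}{\cos^2\theta}.\tag{4}$$
Part (c) shows that with an uninformative estimate every design needs order $n^2$ measurements, as many as the lifted problem has unknowns.

For iid rows and exact recovery, the gap in (4) narrows to a factor of $2$, and it closes as $\theta\to0$.

**Theorem III.3 (Independent measurements).** *Let the rows of $A$ be iid from an arbitrary distribution, which may depend on $n$. If $\theta$ is fixed, $m\le\delta n$ and $\delta<\max\{4,\ 2/\cos^2\theta\}$, then $\mathbb E\,p_A(\theta)\to0$ exponentially fast.*

Finally, let $m^\star(n,\theta)$ be the least number of rows of a matrix for which $x_0$ is the unique maximizer of (2) for every signal and every estimate within angle $\theta$ of it. A guarantee of this kind also covers estimates computed from the measurements.

**Theorem III.4 (Uniform recovery).** *There is an absolute constant $C$ such that, for all $n$ and $\theta$,*
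$$\frac{2(n-1)}{1-\sin\theta}\le m^\star(n,\theta)\le\frac{Cn}{\cos^2\theta}.$$

Since $\frac{2}{1-\sin\theta}=\frac4{\cos^2\theta}-\frac{2}{1+\sin\theta}$, the lower bound on the ratio $m/(n-1)$ is within an additive $2$ of (1).

*Remark 1.* The identity (3) holds for the oversampled Fourier transform, which is a Vandermonde matrix. It also holds almost surely for coded diffraction patterns with independent uniform phase masks. Indeed, each maximal minor is a polynomial in the mask entries. Assigning an interval of columns to each mask selects a monomial whose coefficient is, up to a unimodular factor, a product of nonzero Vandermonde determinants.

*Remark 2.* No full spark design can be improved at all angles at once. If $A$ is full spark, $A'$ has the same size and $p_{A'}\ge p_A$, then (3) forces $p_{A'}=p_A$ almost everywhere.

*Remark 3.* The average of the left side of (3) over Gaussian $A$ is the expected volume of a beta-prime polytope. The formula of Kabluchko, Temesvari and Thäle [13, Theorem 2.2], with $\beta=n$, evaluates to $R_m$. This checks the constant independently. Theorem III.1 says that no averaging over $A$ is needed.

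*Remark 4.* The sufficient condition $m/n>4/(1-2\theta/\pi)$ stated in [3] for complex signals is incompatible with (1) when $\theta>\pi/4$. By Theorem III.2, for $\theta\ge77^\circ$ it cannot hold for any ensemble.

*Remark 5.* We do not determine the exact value of $\delta^\star(\theta)$ within (4), or the best constant in Theorem III.4.

## IV. Proofs

We first express the left side of (3) as the mean volume of a polytope, and then compute this volume using the phases of the measurements. The remaining theorems are derived from that computation. From now on we write $x$ for $x_0$.

### A. Introducing the Polytope of Successful Estimates

Almost surely all $a_i^*x$ are nonzero. Define
$$y_i:=\frac{a_i}{x^*a_i}-x\in x^\perp,\qquad \mathcal P_x:=\operatorname{conv}\{y_1,\dots,y_m\},$$
so that $(x+y_i)^*x'=a_i^*x'/a_i^*x$ for every $x'$. The next lemma is a dual form of the optimality condition in [3], [6].

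**Lemma IV.1.** *Let $x_{\rm init}=x+v$ with $v\in x^\perp$, and let $t\ge1$. The value of (2) is at most $t$ if and only if there are $\mu_i\in\mathbb C$ with*
$$v=\sum_i\mu_iy_i,\qquad\sum_i\mu_i=1,\qquad\sum_i|\mu_i|\le t.$$
*In particular, $x$ is a maximizer if and only if $v\in\mathcal P_x$. It is the only maximizer if $v$ is interior to $\mathcal P_x$.*

*Proof.* The feasible set is the polar of the compact convex set $\mathcal K=\{\sum\mu_i(x+y_i):\sum|\mu_i|\le1\}$. By the bipolar theorem, the value is at most $t$ exactly when $x+v\in t\mathcal K$. Separating the components along $x$ and $x^\perp$ gives the first claim. The objective at $x$ equals $1$, and for $t=1$ the conditions force $\mu_i\ge0$.

If $v$ is interior, all $\mu_i$ can be taken positive. A maximizer $x'$ then has $(x+y_i)^*x'=1$ for all $i$. The vectors $x+y_i$ span $\mathbb C^n$, so $x'=x$. ∎

The boundary of a polytope meets a sphere in a null set, so uniqueness does not affect $p_A(\theta)$. Polar coordinates give
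$$\int_0^{\pi/2}p_A(\theta)\,d(\tan^d\theta)=\mathbb E\operatorname{vol}\mathcal P_x.\tag{5}$$

### B. The Phases as Coordinates

In this subsection $A$ is full spark and $m>d$. Let $F$ be a set of $d$ row indices, and let $\mathbb T=\mathbb R/\pi\mathbb Z$. For $\phi\in\mathbb T^F$, define the real subspace
$$\Pi_F(\phi):=\{x\in\mathbb C^n:\ a_i^*x\in e^{j\phi_i}\mathbb R\ \text{ for all }i\in F\}.$$
Adding a common angle $t$ to all $\phi_i$ multiplies this subspace by $e^{jt}$. A measurable set $E\subset\mathbb T^F$ is *invariant* if it is preserved by such shifts. We write $|E|$ for its uniform probability.

**Lemma IV.2.** *Let $l\notin F$. For $\phi$ outside an invariant null set, $x\mapsto a_l^*x$ is a real linear isomorphism from $\Pi_F(\phi)$ onto $\mathbb C$.*

*Proof.* The set of $\phi$ for which the claim fails is invariant. Since $\dim_{\mathbb R}\Pi_F(\phi)\ge2n-d=2$, it suffices to prove injectivity for almost every $\phi$.

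Put $t_i=e^{2j\phi_i}$. If $x$ is in the kernel, then $(x,x')=(x,\bar x)$ solves the $2n\times2n$ complex linear system
$$a_i^*x=t_i\,a_i^Tx'\quad(i\in F),\qquad a_l^*x=0,\qquad a_l^Tx'=0.$$
Its determinant is a polynomial in the $t_i$. Take $S\subset F$ with $|S|=k$. Up to sign, the coefficient of $\prod_{i\in S}t_i$ is
$$\det(a_i^*)_{i\in(F\setminus S)\cup\{l\}}\ \cdot\ \det(a_i^T)_{i\in S\cup\{l\}},$$
which is nonzero by full spark. Hence the determinant is nonzero for almost every $\phi$. ∎

Write $\phi_F(x):=(\arg a_i^*x)_{i\in F}\in\mathbb T^F$. For $l\notin F$, let $\Delta_{F,l}$ be the simplex with vertices $y_i$, $i\in F\cup\{l\}$. For $E=\mathbb T^F$, the next lemma is essentially [11, Theorem 1.2(i)].

**Lemma IV.3.** *Almost surely $\operatorname{vol}\Delta_{F,l}>0$. For every invariant $E\subset\mathbb T^F$,*
$$\binom{2k}{k}\,\mathbb E\big[\operatorname{vol}\Delta_{F,l}\ \mathbf 1\{\phi_F(x)\in E\}\big]=|E|.\tag{6}$$
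*In particular, the left side does not depend on $a_l$.*

*Proof.* Let $\mathcal X\subset\mathbb{CP}^k$ be the complement of the hyperplanes $a_i^*x=0$, $i\in F\cup\{l\}$. Define
$$\Phi:\mathcal X\to\mathbb T^F,\qquad\Phi_i=\arg(a_i^*x/a_l^*x).$$

We claim that almost every $\phi$ has exactly one preimage. A preimage, scaled so that $a_l^*x=1$, lies in $\Pi_F(\phi)$. By Lemma IV.2 there is exactly one such vector $x$, and we must check that $a_i^*x\ne0$ for each $i\in F$. Put $F'=(F\setminus\{i\})\cup\{l\}$ and $\phi_l=0$. Then $x$ is a nonzero element of $\Pi_{F'}$. The exceptional set of Lemma IV.2 for the pair $(F',i)$ is invariant and null, so its slice at $\phi_l=0$ is null. This proves the claim.

Give $\mathbb{CP}^k$ the Fubini–Study metric, for which the tangent space at a unit vector $x$ is $x^\perp$ and the total volume is $\pi^k/k!$. The derivative of $\Phi_i$ along $h\in x^\perp$ is $\operatorname{Im}(y_i-y_l)^*h$, so its gradient is $j(y_i-y_l)$. Multiplication by $j$ is an isometry. The absolute Jacobian of $\Phi$ is therefore $d!\,(\pi^k/k!)\operatorname{vol}\Delta_{F,l}$, and the area formula gives
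$$d!\,\Big(\frac{\pi^k}{k!}\Big)^2\,\mathbb E\big[\operatorname{vol}\Delta_{F,l}\ \mathbf 1\{\Phi\in E\}\big]=\pi^d|E|.$$
By invariance, $\Phi\in E$ if and only if $\phi_F(x)\in E$. This proves (6).

The squared Jacobian is real analytic on the connected manifold $\mathcal X$, and by (6) it is not identically zero. It therefore vanishes only on a null set. ∎

For almost every $\phi$, each row $a_l^*$ with $l\notin F$ identifies the plane $\Pi_F(\phi)$ with $\mathbb C$ and so gives it an orientation. Let $E_F$ be the set of such $\phi$ for which all these orientations agree. It is invariant.

**Lemma IV.4.** *Almost surely the points $y_i$ are in general position, and $\{y_i\}_{i\in F}$ spans a facet of $\mathcal P_x$ if and only if $\phi_F(x)\in E_F$. More precisely, for $l,l'\notin F$, the points $y_l$ and $y_{l'}$ lie on the same side of the hyperplane through $\{y_i\}_{i\in F}$ if and only if $a_l^*$ and $a_{l'}^*$ give $\Pi_F(\phi_F(x))$ the same orientation.*

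*Proof.* By Lemma IV.3, almost surely all the simplices are nondegenerate and $\phi_F(x)$ avoids the exceptional sets of Lemma IV.2. The plane $\Pi_F(\phi_F(x))$ contains $x$. Complete $x$ to a real basis $x,x'$ of this plane, and consider the affine function $\ell(y)=\operatorname{Im}(x+y)^*x'$ on $x^\perp$. We have
$$\ell(y_i)=\operatorname{Im}\frac{a_i^*x'}{a_i^*x}.$$
This is zero for $i\in F$. For $l\notin F$ it is nonzero, and its sign is the orientation of the basis $(a_l^*x,a_l^*x')$ of $\mathbb C$. ∎

### C. Computing the Volume

*Proof of Theorem III.1.* If $m\le d$, then $\mathcal P_x$ has volume zero. Let $m>d$ and let $A$ be full spark. Put
$$V(A):=\binom{2k}{k}\mathbb E\operatorname{vol}\mathcal P_x,\qquad f:=\sum_{|F|=d}|E_F|.$$

Fix a row index $l$. Whether or not $y_l$ is a vertex, $\mathcal P_x$ is triangulated by the simplices $\Delta_{F,l}$, where $F$ runs over the facets that do not contain $y_l$. Lemmas IV.3 and IV.4 give
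$$V(A)=\sum_{F\not\ni l}|E_F|.\tag{7}$$
Each $F$ omits $m-d$ indices, so summing over $l$ yields
$$mV(A)=(m-d)f.\tag{8}$$

Now append a row $a_0^*$ such that the enlarged matrix $A^+$ is full spark. Up to a null set, split $E_F$ into $E_F^+$ and $E_F^-$ according to whether $a_0^*$ gives the common orientation or the opposite one. Put $f^\pm=\sum_F|E_F^\pm|$, so that $f=f^++f^-$.

The volume of a polytope is the signed sum of the volumes of the cones from any point over its facets. The sign is positive when the point lies on the same side of the facet as the polytope. Taking the point to be $y_0$, and using Lemmas IV.3 and IV.4 for $A^+$, we obtain
$$V(A)=f^+-f^-.$$
On the other hand, (7) for $A^+$ with $l=0$ reads $V(A^+)=f^+$. Combining these relations with (8) gives
$$\frac{f^-}{f}=\frac km,\qquad V(A^+)=\frac{m-k}{m-2k}\,V(A).\tag{9}$$

For $m=d+1$, Lemma IV.3 gives $V(A)=1$. Adding the rows one at a time, we conclude from (9) that $V(A)=\binom{m-k-1}{k}$. By (5), this is (3).

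An arbitrary matrix is a limit of full spark matrices, and the volume of a convex hull is continuous in the points. Fatou's lemma gives the inequality. ∎

### D. Lower Bounds for Exact Recovery

We need the law of the point $y_0$ produced by a standard complex Gaussian row $a_0^*$. Given $x$, we have $y_0=g/\gamma$, where $g\in x^\perp$ and $\gamma\in\mathbb C$ are independent standard complex Gaussians. Hence
$$\mathbb E\|y_0\|\le\sqrt{\pi k},\qquad\mathbb E\,y_0=0.\tag{10}$$
For a unit vector $u\in x^\perp$, the ratio $u^*y_0$ has density $\pi^{-1}(1+|z|^2)^{-2}$. Its real part has density $\frac12(1+h^2)^{-3/2}$, so
$$\mathbb P\{\operatorname{Re}u^*y_0<-\tan\beta\}=\frac{1-\sin\beta}{2},\qquad\mathbb E\max\{0,\operatorname{Re}u^*y_0\}=\frac12.\tag{11}$$

**Lemma IV.5.** *Let $\mathcal P_x^0:=\operatorname{conv}(\mathcal P_x\cup\{0\})$. For every $A$,*
$$\tan^d\theta\ \mathbb P\{\tan\theta\,u\in\mathcal P^0_x\}\le\mathbb E\operatorname{vol}\mathcal P_x^0\le R_{m+1}.$$

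*Proof.* The first inequality holds because $\mathcal P_x^0$ contains the segment from $0$ to each of its points.

For the second, note that $y\mapsto\operatorname{vol}\operatorname{conv}(\mathcal P_x\cup\{y\})$ is convex. When $\mathcal P_x$ has full dimension, this function is a constant plus a sum of positive parts of affine functions, one for each facet. The general case follows by continuity. Append a Gaussian row, and apply Jensen's inequality, (10) and Theorem III.1. ∎

*Proof of Theorem III.2(a), (c).* For $M>d$ we have
$$R_M=\frac{(M-k-1)\cdots(M-2k)}{(2k)\cdots(k+1)}.$$
The numerator is at most $(M-3k/2)^k$ by the inequality of arithmetic and geometric means. The denominator is at least $\exp\int_k^{2k}\log t\,dt=(4k/e)^k$. Since $3e/8>1$,
$$R_M\le\Big(\frac{eM}{4k}-1\Big)^k.\tag{12}$$

For (a), put $\tau=e(m+1)\cos^2\theta/(4k)$. We may assume $\tau\le1$ and $m+1>d$. Lemmas IV.1 and IV.5 give
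$$p_A(\theta)\le R_{m+1}\cot^d\theta\le\Big(\frac{\tau-\cos^2\theta}{\sin^2\theta}\Big)^k\le\tau^k.$$

For (c), the angle of a uniform estimate has distribution function $\sin^d\theta$. The success probability is therefore
$$\int_0^{\pi/2}p_A(\theta)\cos^{d+2}\theta\ d(\tan^d\theta).$$
This is zero if $m\le d$. Otherwise, the weight $\cos^{d+2}\theta$ is decreasing and $0\le p_A\le1$. Under the constraint of Theorem III.1, the integral is largest when $p_A$ is the indicator of $[0,\theta_*]$, where $\tan^d\theta_*=R_m$. By (12) it is then
$$\sin^d\theta_*\le\Big(1-\frac{4k}{em}\Big)^k\le e^{-4k^2/(em)}.\qquad∎$$

### E. Lower Bound for Approximate Recovery

Fix $\theta$ and $\delta$ as in Theorem III.2(b). We first bound the volume of a neighborhood of the polytope, by representing the ball as the mean of a random zonotope (compare [14]).

**Lemma IV.6.** *There are $r,c>0$, depending only on $\theta$ and $\delta$, such that for large $n$ and every $A$ with $m\le\delta n$,*
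$$\mathbb E\operatorname{vol}(\mathcal P_x^0+2r\mathcal B)\le e^{-cn}\tan^d\theta.$$

*Proof.* First choose $K>1$ with
$$\frac{K^{\delta-1}}{4(K-1)}<\tan^2\theta.\tag{13}$$
If $\delta<2$, any large $K$ works. Otherwise, increasing $\delta$ slightly if necessary, assume $2<\delta<4/(e\cos^2\theta)$ and take $K=(\delta-1)/(\delta-2)$. The left side of (13) is then
$$\frac e4\exp\int_{\delta-2}^{\delta-1}\log t\,dt\le\frac e4\Big(\delta-\frac32\Big)<\frac{e\delta}{4}-1<\tan^2\theta.$$
The binomial theorem gives $\binom Nk\le K^N(K-1)^{-k}$, and $\binom{2k}k\ge4^k/(d+1)$. Hence, for all $M$,
$$R_M\le(d+1)\,K^{M-k-1}\,(4(K-1))^{-k}.\tag{14}$$

Append $J$ Gaussian rows, where $J$ is Poisson with mean $\lambda=4rd$. Let $y_1',\dots,y_J'$ be the new points, and put $\mathcal Z=d^{-1}\sum_l[0,y_l']$. For fixed $x$, expand $\operatorname{vol}(\mathcal P^0_x+\mathcal Z)$ in mixed volumes. Terms with a repeated segment vanish. A mixed volume is linear in each support function, so by (11) taking expectations replaces each segment $[0,y'_l]$ by $\mathcal B/2$. The expected number of ordered $q$-tuples of distinct segments is $\lambda^q$. Therefore
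$$\mathbb E\big[\operatorname{vol}(\mathcal P_x^0+\mathcal Z)\,\big|\,x\big]=\operatorname{vol}\Big(\mathcal P_x^0+\frac{\lambda}{2d}\mathcal B\Big)=\operatorname{vol}(\mathcal P_x^0+2r\mathcal B).$$

We also have
$$\mathcal P_x^0+\mathcal Z\subset(1+J/d)\operatorname{conv}(\mathcal P_x^0\cup\{y'_1,\dots,y'_J\}).$$
Apply Lemma IV.5 to the enlarged matrix and use (14):
$$\mathbb E\operatorname{vol}(\mathcal P_x^0+2r\mathcal B)\le\mathbb E\big[e^JR_{m+J+1}\big]\le\frac{(d+1)K^{m-k}}{(4(K-1))^k}\,e^{4rd(eK-1)}.$$
By (13), the claim follows when $r$ is small enough. ∎

*Proof of Theorem III.2(b).* Let $v=\tan\theta\,u$ and $\eta=\epsilon/\cos\theta$, and assume $\eta\le1$. Suppose that a maximizer is within $\epsilon$ of $x$ up to a phase. Then the value of (2) is at most $1+\eta$. Take $\mu_i$ as in Lemma IV.1, and put $S=\sum|\mu_i|\in[1,1+\eta]$. Since $\big|\mu_i-|\mu_i|\big|^2=2|\mu_i|(|\mu_i|-\operatorname{Re}\mu_i)$, the Cauchy–Schwarz inequality gives
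$$\sum_i\Big|\mu_i-\frac{|\mu_i|}{S}\Big|\le\sqrt{2S(S-1)}+S-1\le3\sqrt\eta.$$
List the vectors $y_i$ and $jy_i$, which are almost surely nonzero, as $w_1,\dots,w_{2m}$. With $\rho=5\sqrt\eta$, it follows that
$$v\in\mathcal P_x+\mathcal W,\qquad\mathcal W:=\Big\{\sum_i\alpha_iw_i:\ \alpha_i\in\mathbb R,\ \sum_i|\alpha_i|\le\rho\Big\}.\tag{15}$$

We cover $\mathcal W$ by random rounding, as in Maurey's method [15]. Take $r,c$ from Lemma IV.6 and put $h=r/\sqrt{2m}$. Round each $\alpha_i$, independently and without bias, to a neighboring integer multiple $N_ih/\|w_i\|$ of $h/\|w_i\|$. The mean squared error in $\sum\alpha_iw_i$ is at most $r^2/4$, and $\mathbb E\sum|N_i|h/\|w_i\|\le\rho$. By Markov's inequality, some rounding has error at most $r$ and satisfies
$$\sum_i|N_i|\,h/\|w_i\|\le2\rho.$$
Since $\sum_{N\in\mathbb Z}e^{-b|N|}\le e^{2/b}$ for $b>0$, the number of such integer vectors is, for every $t>0$, at most
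$$e^t\prod_i\sum_{N\in\mathbb Z}\exp\Big(-\frac{t\,h\,|N|}{2\rho\|w_i\|}\Big)\le\exp\Big(t+\frac{4\rho}{th}\sum_i\|w_i\|\Big).$$

For uniform $x$, the norm $\|y_i\|$ has the same law as $\|y_0\|$ in (10), because it is the tangent of the angle between the complex lines of $a_i$ and $x$. So for any $L>1$, with probability at least $1-1/L$ we have $\sum\|w_i\|\le2Lm\sqrt{\pi k}$. Take $t=cn/3$. On this event the second term in the exponent is at most $C'\rho Ln$, where $C'$ depends only on $\theta$ and $\delta$. For small $\epsilon$, the set $\mathcal W$ is therefore covered by at most $e^{2cn/3}$ balls of radius $r$.

Fix such an $x$, and let $\sigma$ be the conditional probability of (15). Extend each $v$ satisfying (15) radially outward by a length $r$. The resulting set has volume $\sigma[(\tan\theta+r)^d-\tan^d\theta]$, which is at least $\sigma\tan^d\theta$ for large $n$. It is covered by at most $e^{2cn/3}$ translates of $\mathcal P_x^0+2r\mathcal B$. Averaging over $x$ and using Lemma IV.6, we get
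$$p_A(\theta,\epsilon)\le1/L+e^{-cn/3}.$$
Since $L$ is arbitrary, the proof is complete. ∎

### F. Independent Measurements

*Proof of Theorem III.3.* The bounds below do not depend on the row distribution. An interior point of $\mathcal P_x$ remains in the polytope under small perturbations of the rows. By Fatou's lemma we may therefore add a small Gaussian vector to each row and assume that the distribution has a density. Given $x$, the points $y_i$ are then iid with a density. Additional rows can only help, so we take $m=\lfloor\delta n\rfloor$.

Wagner and Welzl [16] proved that the convex hull of $m$ iid points with a density in $\mathbb R^d$ contains a given point with probability at most $\mathbb P\{\operatorname{Bin}(m-1,\frac12)\ge d\}$. This settles the case $\delta<4$.

Now let $4\le\delta<2/\cos^2\theta$. Put $v=\tan\theta\,u$, and let $q_M$ be the probability that $v\in\mathcal P_x^0$ when there are $M\ge d$ rows. Let $H$ be the event $v\in\operatorname{conv}\{0,y_1,\dots,y_d\}$. Given $x,y_1,\dots,y_d$, let $T$ be the probability that a new point lies on the same side as $0$ of the hyperplane through $y_1,\dots,y_d$. Triangulating $\mathcal P_x^0$ from the origin gives
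$$q_M=\binom Md\,\mathbb E\big[\mathbf 1_H\,T^{M-d}\big].$$

Choose $\delta<\delta_1<\min\{2\delta,\ 2/\cos^2\theta\}$, and put
$$N=\lfloor\delta_1k/2\rfloor,\qquad t=1-\frac kN,\qquad B(M)=\binom Md t^{M-d}(1-t)^d.$$
For large $n$ we have $d\le N\le m\le2N$. Thus $(T/t)^{m-d}\le(T/t)^{N-d}+(T/t)^{2N-d}$, and
$$\frac{q_m}{B(m)}\le\frac{q_N}{B(N)}+\frac{q_{2N}}{B(2N)}.$$
The last term is at most $2N+1$, because $d$ is a mode of $\operatorname{Bin}(2N,1-t)$. By Lemma IV.5 and the identity $R_{N+1}=\binom Nd/\binom Nk$,
$$\frac{q_N}{B(N)}\le\frac{\big(\frac{t}{1-t}\cot^2\theta\big)^k}{\binom Nk t^{N-k}(1-t)^k}\le N+1.$$
Here we used that $t/(1-t)\le\delta_1/2-1<\tan^2\theta$, and that $k$ is a mode of $\operatorname{Bin}(N,1-t)$.

Hence $\mathbb E\,p_A(\theta)\le q_m\le(3N+2)B(m)$. Finally, $B(m)$ is the probability that a binomial variable with mean $(\delta/\delta_1+o(1))d$ equals $d$, which is exponentially small. ∎

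### G. Uniform Recovery

The lower bound comes from the first identity in (9).

**Lemma IV.7.** *For every $A$ with $m>d$, there are unit vectors $x,w$ such that $x^*w$ is real, $x^*w\le1-2k/m$, and*
$$Q(a_i)\ge0\ \text{ for all }i,\qquad\text{where }\ Q(a):=\operatorname{Re}\big(\overline{a^*x}\ a^*w\big).$$

*Proof.* By compactness we may assume that $A$ is full spark. The identity $f^-/f=k/m$ holds for almost every $a_0$. Take $a_0$ Gaussian. By Fubini's theorem, there are $F$ and $\phi\in E_F$ for which $a_0^*$ gives the opposite orientation with probability at least $k/m$.

Let $x,x'$ be a basis of $\Pi_F(\phi)$ that is orthonormal for the real inner product and positive for the common orientation. Put $w=-jx'$. Then $x^*w$ is real and $Q(a)=\operatorname{Im}(\overline{a^*x}\,a^*x')$. Thus $Q(a_i)=0$ for $i\in F$, and $Q(a_i)>0$ otherwise.

Write $w=\sin\beta\,x+\cos\beta\,u$, with $|\beta|\le\pi/2$ and a unit vector $u\in x^\perp$. The opposite orientation is the event $Q(a_0)<0$, that is, $\sin\beta+\cos\beta\operatorname{Re}u^*y_0<0$. By (11) its probability is $(1-\sin\beta)/2$. Hence $\sin\beta\le1-2k/m$. ∎

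*Proof of Theorem III.4, lower bound.* Suppose that $A$ gives uniform recovery within angle $\theta$. Then $\mathcal P_x$ contains a ball, so $m>d$. Take $x,w$ from Lemma IV.7. The substitution
$$(x,w)\mapsto(x\cos t+jw\sin t,\ \ w\cos t+jx\sin t)$$
preserves the norms, $x^*w$ and $Q$. For generic $t$ it also ensures that $a_i^*x=0$ implies $a_i^*w=0$.

Write $w=\sin\beta\,x+\cos\beta\,u$ as above, and suppose that $\theta>\beta$. The estimate $x_{\rm init}=x-\tan\theta\,u$ has $\operatorname{Re}x_{\rm init}^*w<0$. For small $\eta>0$, the direction $h=-(w+\eta x)$ therefore increases the objective. For each $i$, either $\operatorname{Re}(\overline{a_i^*x}\,a_i^*h)<0$ or $a_i^*h=0$. So $x+sh$ is feasible for small $s>0$, and $x$ is not a maximizer. This contradiction shows that $\sin\theta\le\sin\beta\le1-2k/m$. ∎

*Proof of Theorem III.4, upper bound.* Put $\rho=\frac13\cos\theta$. We first show that the following property implies uniform recovery:
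$$\text{for all orthonormal }u,v\in\mathbb C^n,\text{ some row has }|a^*u|<\rho\,|a^*v|.\tag{16}$$
This property forces $A$ to have rank $n$. Let $x'$ be feasible, with objective value at least that of $x$. If $x'$ is a complex multiple of $x$, then $x'=x$. Otherwise
$$G:=xx^*-x'x'^*=\lambda uu^*-\lambda'vv^*$$
with $u,v$ orthonormal and $\lambda,\lambda'>0$. Feasibility says that $a^*Ga\ge0$ for every row, so (16) gives $\lambda'<\rho^2\lambda$.

Consequently $h^*Gh\le0$ implies $|u^*h|\le\rho\|h\|$. This applies to $h=x_{\rm init}$ and to every $h\in x^\perp$. The second case shows that $1-|u^*x|^2\le\rho^2$, so the component of $x$ orthogonal to $u$ has norm at most $\rho$. Together the two cases give
$$|x_{\rm init}^*x|\le2\rho\|x_{\rm init}\|<\cos\theta\,\|x_{\rm init}\|,$$
which contradicts the assumption on the angle.

It remains to construct a matrix with property (16). For orthonormal $u,v$, let
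$$\mathcal S_{u,v}=\{(g,h)\in\mathbb C^{2n}:\ |g^*u|\le1\le|h^*u|\le2\le|g^*v|,\ \ |h^*v|\le1\}.$$
All these sets have the same standard Gaussian measure $c_0>0$, an absolute constant. They are defined by five quadratic inequalities in $4n$ real parameters, so they form a family of VC dimension $O(n)$ [17]. By the $\epsilon$-net theorem [18], a semialgebraic family of VC dimension $D$, whose members all have probability at least $c_0$, can be pierced by $O_{c_0}(D)$ points. Hence there are $O(n)$ pairs $(g,h)$ such that every $\mathcal S_{u,v}$ contains one of them.

Take as rows all nonzero $a^*=g^*+p\,h^*$, where $(g,h)$ is one of these pairs and $p$ runs over a $\rho/4$-net of the closed unit disc, chosen inside the disc. This gives $O(n/\cos^2\theta)$ rows. Given $u,v$, choose a pair in $\mathcal S_{u,v}$ and a net point $p$ within $\rho/4$ of $-g^*u/h^*u$. Then $|a^*u|\le\rho/2$ and $|a^*v|\ge1$, which gives (16). ∎
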